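# Hamiltonian Locality Testing Beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the normalized Frobenius norm, $k$-locality of a bounded $n$-qubit Hamiltonian can be tested from its time evolution at a cost independent of both $n$ and $k$. We show that this feature is lost in every stronger Schatten norm. For fixed $2<p<\infty$, small constant accuracy and $n\ge 2k$, testing locality in the normalized Schatten $p$-norm takes $2^{\Theta(k)}$ queries and total evolution time, although certification in the same norm takes constant time. The exponent is $\Theta(k(p-2))$ as $p\to2$. Tolerant testing costs $2^{\Omega(k)}$ for every $p\neq2$, including the trace norm. More generally, within a broad class of unitarily invariant norms, locality is efficiently testable exactly when the norm is at most $\mathrm{poly}(n)$ times the Frobenius norm. Our lower bounds allow coherent control, time reversal and, in the case of query complexity, arbitrarily long evolutions.

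## 1 Introduction

Physical interactions involve few particles at a time, and most methods for learning a Hamiltonian rely on this. Bluhm, Caro and Oufkir [BCO26] showed that the assumption can be checked from the dynamics, at a cost that depends strongly on the distance measure. In the operator norm the cost is exponential in the number $n$ of qubits. In the normalized Frobenius norm it depends only on the accuracy.

The second guarantee is much weaker than the first. If two Hamiltonians differ by $\Delta$, then $\mathrm{Tr}[\rho\Delta^2]^{1/2}$ bounds the initial rate at which their evolutions of a state $\rho$ separate. The Frobenius norm is this quantity for the maximally mixed state. The normalized Schatten norms
$$\|\Delta\|_p=\big(2^{-n}\,\mathrm{Tr}|\Delta|^p\big)^{1/p}$$
interpolate towards the worst case: if $\rho\le B\,\mathbb I/2^n$ and $p\ge2$, then $\mathrm{Tr}[\rho\Delta^2]^{1/2}\le B^{1/p}\|\Delta\|_p$. *All Schatten norms in this paper are normalized in this way.*

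One might expect every finite $p$ to behave like $p=2$. On bounded operators these norms are polynomially related, and certification against a known Hamiltonian indeed has dimension-independent cost for every finite $p$ [ACC+26]. We show that locality behaves differently. The reason is that a local Hamiltonian close to a bounded one need not itself be bounded, and an efficient tester cannot find out whether it is.

### 1.1 Problem statement: Locality testing in a general norm

A Hamiltonian is $k$-local if its Pauli expansion contains only strings of weight at most $k$. For a norm $\|\cdot\|_E$, let $\mathrm{dist}_E(H)$ be the minimum of $\|H-K\|_E$ over $k$-local Hamiltonians $K$. For Schatten norms we write $p$ in place of $E$.

**Definition 1.1** (Locality testing [BCO26]). Let $0\le\varepsilon_1<\varepsilon_2<1$. In the problem $\mathcal T_E(\varepsilon_1,\varepsilon_2)$, a tester queries the time evolution of a traceless $H$ with $\|H\|_\infty\le1$. With probability at least $2/3$, it must accept if $\mathrm{dist}_E(H)\le\varepsilon_1$ and reject if $\mathrm{dist}_E(H)\ge\varepsilon_2$. The problem is called *tolerant* if $\varepsilon_1>0$. We abbreviate $\mathcal T_E(\varepsilon)=\mathcal T_E(0,\varepsilon)$.

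### 1.2 Main results

The dependence on the norm is the guiding theme of [BCO26], where it is noted that a Frobenius tester also solves $\mathcal T_p(\varepsilon)$ for $p\le2$. We ask whether such norm comparisons are the only source of efficient testers.

> *Can locality be tested, at a cost independent of $k$, in any norm genuinely stronger than the Frobenius norm?*

For Schatten norms the answer is no (see Theorem 3.1 and Corollary 4.2).

**Theorem 1.2** (Testing in Schatten norms – Informal). *Let $2<p<\infty$, $n\ge2k$ and $\varepsilon\le1/100$. Solving $\mathcal T_p(\varepsilon)$ requires total evolution time $2^{\Omega(k(1-2/p))}$, and as many queries up to a factor $k$. It can be done with forward evolution for total time $O(2^{10k(p-2)}\varepsilon^{-p})$.*

At constant accuracy and for $p$ in a bounded range, the evolution time is therefore $2^{\Theta(k(p-2))}$. The power $\varepsilon^{-p}$ is also optimal (Remark 4.3). Thus locality testing and certification, which have the same cost at $p=2$, are exponentially separated at every fixed $p\in(2,\infty)$.

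For tolerant testing, weaker norms are hard as well.

**Theorem 1.3** (Tolerant testing singles out $p=2$ – Informal). *There is an absolute constant $c>0$ such that the following holds for all $p\in[1,\infty]$ and $n\ge2k$. If*
$$2^{-ck|1/2-1/p|}\le\varepsilon_1<\varepsilon_2\le1/100,$$
*then $\mathcal T_p(\varepsilon_1,\varepsilon_2)$ requires $\Omega(2^{k/100})$ queries and total evolution time.*

In the trace norm, for example, an exponentially small tolerance already raises the cost from constant to exponential. For $p<2$, the threshold on $\varepsilon_1$ has the right form (Corollary 4.2).

Both lower bounds are instances of a statement about all norms of the form $\|A\|_E=\nu(A^\dagger A)^{1/2}$, where $\nu$ is a normalized unitarily invariant norm. We call these norms *admissible* (Section 2.2). They are the ones obtained by maximizing $\mathrm{Tr}[\rho A^\dagger A]^{1/2}$ over a unitarily invariant set of subnormalized input states. For this class we obtain a characterization (Corollary 4.4).

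**Theorem 1.4** (Testable norms – Informal). *In an admissible norm, locality is testable for all $k$ at cost $\mathrm{poly}(n,1/\varepsilon)$ if and only if $\|\cdot\|_E\le\mathrm{poly}(n)\|\cdot\|_2$. It is efficiently testable with some constant tolerance if and only if $\|\cdot\|_E=O(\|\cdot\|_2)$.*

There is also a consequence for the Frobenius norm itself. It is natural to ask that the nearby local Hamiltonian obey the same normalization $\|K\|_\infty\le1$ as $H$. This change makes Frobenius testing exponentially hard, and so does the far weaker requirement $\|K\|_\infty\le2^{k/50}$ (Corollary 3.7).

### 1.3 Related work

**Hamiltonian property testing.** After [BCO26], Frobenius locality testers were developed further in [ADE24, KL25, KK26]. Without tolerance, the optimal forward evolution time is $\Theta(\varepsilon^{-2})$ for large $n$ [KL25, ELZ26, ACC+26].

The closest work to ours is that of Allen, Caro, Chen, Gur and Lowe [ACC+26]. For fixed $p\ge2$ and large $n$, they show that certification in the Schatten $p$-norm takes time $\Theta(\varepsilon^{-p})$, or $\Theta(\varepsilon^{-p/2})$ with time reversal. They also obtain lower bounds for locality testing, by distinguishing $H=0$ from a random ensemble. A bound obtained in that way cannot exceed the cost of certification, so for finite $p$ it cannot grow with $k$. We are not aware of an earlier superconstant lower bound at fixed $\varepsilon$ and finite $p$, or of an earlier $n$-independent locality tester for $p>2$.

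**Classical $L_p$-testing.** In the framework of [BRY14], both the input and the functions it is compared with are bounded. All finite $p$ are then polynomially equivalent. The unbounded comparison class in Definition 1.1 breaks this equivalence.

**Analytic tools.** We use Lindeberg's replacement method, as in [MOO10]. Bounding an algorithm's advantage through small Gaussian increments is also central to [RT22]. Our extrapolation step is a form of the classical two-constants theorem, whose use on short arcs is familiar from [BE97] and from population recovery [PSW17]. Simultaneous concentration on Hamming balls in space and frequency is studied in [PS19].

### 1.4 Techniques and proof overview

**An obstruction on a small set.** Consider functions on $\{0,1\}^N$, with degree playing the role of locality. Suppose that $f$ is bounded and is close in $L^2$ to the low-degree part of a function $s$. Suppose also that $s$ has moderate $L^2$ norm and is supported on an exponentially small fraction of the cube. For every low-degree $K$,
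$$|\langle K,f\rangle|\approx|\langle K,s\rangle|\le\|K\|_p\|s\|_{p/(p-1)}.$$
The last factor is exponentially small when $p>2$. Hence $f$ is almost orthogonal to all low-degree functions of moderate $L^p$ norm, even though it is close in $L^2$ to a low-degree function.

**Hiding the obstruction.** We construct a kernel $u$ supported in the Hamming ball of radius $N/5$ whose low-degree part lies almost entirely near Hamming weight $N/2$. We take $s$ to be a signed sum of $2^{N/6}$ random translates of $u$. The translated balls cover very little of the cube, so $s$ is sparse. The low-degree parts overlap heavily, so $f$ is a sum of many tiny independent terms. A central limit theorem for time-evolution queries then shows that $f$ is indistinguishable from a bounded Gaussian function of exactly low degree. Exchanging low and high degrees handles $p<2$.

**Upper bounds.** If $H$ is bounded and $\eta$-close in Frobenius norm to a $k$-local $K$, hypercontractivity shows that the Schatten norms of $K$ stay bounded up to order about $\log(1/\eta)/k$. Hölder's inequality then reduces $\mathcal T_p$ to $\mathcal T_2$.

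### 1.5 Directions for future work

We have not optimized the constants in the exponents. When $p$ grows with $k$, our bounds $2^{\Omega(k)}$ and $2^{O(kp)}$ no longer match. For tolerant testing with $p\ne2$ and $n\gg k$, we do not know whether cost $2^{O(k)}$ is achievable. It would also be interesting to extend Theorem 1.4 to all unitarily invariant norms, and to other properties such as sparsity.

## 2 Preliminaries

### 2.1 Notation and basic definitions

Throughout, $k\ge1$ and $\tau=2^{-n}\mathrm{Tr}$. The part of $H$ of Pauli weight at most $k$ is $H_{\le k}$, so that $\mathrm{dist}_2(H)=\|H-H_{\le k}\|_2$. A norm without subscript is the unnormalized Euclidean norm, and $|y|$ is the Hamming weight of a bit string. Implied constants are absolute unless stated otherwise. We use two known results.

**Fact 2.1** (Hypercontractivity [MO10]). *Every $k$-local Hamiltonian satisfies $\|K\|_4\le3^{k/2}\|K\|_2$.*

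**Fact 2.2** ([KL25, Theorems 1 and 4]). *For all $n$ and $k$, the problem $\mathcal T_2(\eta/2,\eta)$ can be solved with $O(\eta^{-3})$ forward queries and total evolution time $O(\eta^{-2})$. With inverse and controlled queries, time $O(\eta^{-1})$ suffices.*

### 2.2 Admissible norms

For each $n$, let $\nu$ be a unitarily invariant norm on $n$-qubit operators, with $\nu(\mathbb I)=1$ and $\nu(A\otimes\mathbb I)=\nu(A)$. We call
$$\|A\|_E=\nu(A^\dagger A)^{1/2}$$
an *admissible* norm. These are normalized versions of the Q-norms of [Bha97]. The *dual norm* and the *distortion* are
$$\|B\|_{E^*}=\max_{\|A\|_E\le1}|\tau(AB)|,\qquad D_E(b)=2^{b/2}\,\big\||0\rangle\langle0|^{\otimes b}\big\|_E .$$
For $2\le p\le\infty$, the Schatten $p$-norm is admissible. Its dual is the Schatten $\frac p{p-1}$-norm, and $D_p(b)=2^{b(1/2-1/p)}$.

**Lemma 2.3.** *Let $E$ be admissible and let $A,B$ act on $n$ qubits.*

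1. *We have $\|A\|_1\le\|A\|_{E^*}\le\|A\|_2\le\|A\|_E\le\|A\|_\infty$ and $\|A\|_E\le D_E(n)\|A\|_2$.*
2. *If $B$ has rank at most $2^{n-b}$, then $\|B\|_{E^*}\le\|B\|_2/D_E(b)$.*

*Proof.* Let $G\ge0$. Averaging over unitary conjugations gives $\tau(G)\le\nu(G)$, and monotonicity gives $\nu(G)\le\|G\|_\infty$. The spectral decomposition gives $\nu(G)\le D_E(n)^2\tau(G)$. Part 1 follows by taking $G=A^\dagger A$ and dualizing.

For part 2, choose a projector $\Gamma$ of rank $2^{n-b}$ with $\Gamma B=B$. Averaging $\Gamma A^\dagger A\Gamma$ over the unitaries on the range of $\Gamma$ gives $2^b\|A\Gamma\|_2^2\,\Gamma$. Hence
$$\|A\|_E^2\ge2^b\nu(\Gamma)\|A\Gamma\|_2^2=D_E(b)^2\|A\Gamma\|_2^2 .$$
Now use $|\tau(AB)|\le\|A\Gamma\|_2\|B\|_2$. ∎

In particular, $D_E(n)$ is the largest ratio $\|A\|_E/\|A\|_2$ on $n$ qubits. It is nondecreasing and lies in $[1,2^{n/2}]$.

### 2.3 Types of strategies

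Our lower bounds allow arbitrary ancillas and arbitrary instruments, with finitely many outcomes, between queries. A query is $e^{-itH\otimes J}$, where $t\in\mathbb R$ and $J$ is a projector on the ancillas. This includes inverse and controlled evolution. All choices may depend on earlier outcomes. The number of queries $Q$ and the total time $T=\sum|t|$ are maximized over outcome sequences.

After purification, each outcome sequence $o$ has an unnormalized final vector $\psi_o$. By induction over the rounds,
$$\sum_o\|\psi_o\|^2\le1\quad\text{whenever the queries are replaced by contractions.}\tag{1}$$

## 3 Lower bounds for Hamiltonian locality testing

This section proves the hardness statements in Theorems 1.2–1.4.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds. Let $E$ be admissible, $n\ge2k$ and $D=D_E(\lfloor k/10\rfloor)$.*

1. *For $\varepsilon\le1/100$, the problem $\mathcal T_E(\varepsilon)$ requires $T=\Omega(D^c)$ and $Q=\Omega(D^c/k)$.*
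2. *For $D^{-c}\le\varepsilon_1<\varepsilon_2\le1/100$, both $\mathcal T_E(\varepsilon_1,\varepsilon_2)$ and $\mathcal T_{E^*}(\varepsilon_1,\varepsilon_2)$ require $T=\Omega(2^{k/100})$ and $Q=\Omega(2^{k/100})$.*

*The bounds on $T$ hold regardless of $Q$, and vice versa.*

We first construct the ensembles to be distinguished. Until the proof of the theorem, $k$ is assumed to exceed a sufficiently large absolute constant.

### 3.1 Hamiltonians from vector fields

Choose $M=3^m\in(k/3,k]$ and set
$$k'=k-m,\qquad N=\lfloor5k'/4\rfloor,\qquad\kappa=k'/N\in[0.8,0.81].$$
Then $k\le N\le4M$ and $N+(M-1)/2\le2k\le n$.

The ternary tree construction [JKMN20] gives $M$ pairwise anticommuting Pauli strings $\gamma_1,\dots,\gamma_M$ on $(M-1)/2$ qubits, each of weight exactly $m$. To pass from $m$ to $m+1$, place three copies of the family on disjoint registers and prefix them by $X$, $Y$ and $Z$, respectively, on one new qubit.

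A *field* is a map $f:\{0,1\}^N\to\mathbb R^M$. We associate with it the traceless Hamiltonian
$$H_f=\sum_x|x\rangle\langle x|\otimes\sum_{i=1}^Mf_i(x)\gamma_i,$$
padded with identities to $n$ qubits. Subscripted norms of $f$ denote the corresponding norms of $H_f$. The block at $x$ squares to $\|f(x)\|^2\,\mathbb I$. Consequently,
$$\|f\|_\infty=\max_x\|f(x)\|,\qquad\|f\|_2^2=\mathbb E_x\|f(x)\|^2,\qquad\mathrm{rank}\,H_f=2^{n-N}|\mathrm{supp}f|.$$

Let $\Pi_\le$ and $\Pi_>$ project functions on the cube onto Fourier degrees at most $k'$ and greater than $k'$. Since every $\gamma_i$ has weight $m$, we have $(H_f)_{\le k}=H_{\Pi_\le f}$.

A *kernel* is a function $u:\{0,1\}^N\to\mathbb R$. It is *radial* if $u(y)$ depends only on $|y|$. It acts on fields by $(u*f)(x)=\sum_yu(x\oplus y)f(y)$, and $\Pi(u*f)=(\Pi u)*f$ for either projection $\Pi$. *White noise* is a field with independent $\mathcal N(0,\mathbb I/M)$ values.

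The anticommuting strings serve to keep random fields uniformly bounded.

**Lemma 3.2.** *Let $f$ be a random field such that, for each $x$, the coordinates $f_i(x)$ are independent and satisfy $\mathbb Ee^{\lambda f_i(x)}\le e^{\lambda^2/M}$ for all real $\lambda$. Then $\Pr[\|f\|_\infty>6]\le e^{-M}$ and $\mathbb E\|f\|_\infty^3=O(1)$. This applies to $u*g$ whenever $g$ is white noise and $\|u\|\le1$.*

*Proof.* Averaging the hypothesis over $\lambda\sim\mathcal N(0,M/4)$ gives $\mathbb Ee^{Mf_i(x)^2/8}\le\sqrt2$. By Markov's inequality and a union bound,
$$\Pr[\|f\|_\infty>t]\le2^{N+M/2}e^{-Mt^2/8}\le e^{-M(t^2/8-3.2)}.$$
Both claims follow. ∎

### 3.2 A kernel that moves under truncation

Define a ball and a band around the equator:
$$\mathcal B=\{y:|y|\le N/5\},\qquad\mathcal E=\{y:2N/5\le|y|\le3N/5\}.$$

**Lemma 3.3.** *There are absolute constants $C_0,c_0>0$ and $0<\delta_0\le10^{-3}$ with the following property. For $\Pi\in\{\Pi_\le,\Pi_>\}$ and $e^{-c_0N}\le\delta\le\delta_0$, there is a radial kernel $u$ supported on $\mathcal B$ such that*
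$$\|u\|\le\delta^{-C_0},\qquad\|\Pi u\|=1,\qquad\|\mathbf 1_{\mathcal E^c}\,\Pi u\|\le\delta .$$

*Proof.* **Reduction to one dimension.** The functions
$$\xi_w(y)=2^{-N/2}\binom Nw^{-1/2}\sum_{|\alpha|=w}(-1)^{\alpha\cdot y},\qquad0\le w\le N,$$
are radial and orthonormal, and $\xi_w$ is homogeneous of degree $w$. Let $\pi_w=\binom Nw\kappa^w(1-\kappa)^{N-w}$. This distribution has its mode at $k'$, so $\pi_{k'}\ge1/(N+1)$.

Put $w(j)=k'-j$ if $\Pi=\Pi_\le$, and $w(j)=k'+1+j$ if $\Pi=\Pi_>$. For $a\in\ell^2(\mathbb Z)$ define
$$\mathcal Ja=\sum_{j:\ 0\le w(j)\le N}a_j\sqrt{\pi_{w(j)}/\pi_{k'}}\;\xi_{w(j)} .$$
Then $\mathcal J$ is a contraction, and $\Pi\mathcal Ja=\mathcal J(a\mathbf 1_{j\ge0})$.

The transform $\hat a(\omega)=\sum_ja_je^{ij\omega}$ determines where $\mathcal Ja$ is located. To see this, consider
$$v_\omega(y)=\sum_w\sqrt{\pi_w}\,e^{iw\omega}\xi_w(y)=\prod_{l=1}^N\frac{\sqrt{1-\kappa}+(-1)^{y_l}e^{i\omega}\sqrt\kappa}{\sqrt2}.$$
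Under the distribution $|v_\omega(y)|^2$, the bits are independent with mean $\frac12-\sqrt{\kappa(1-\kappa)}\cos\omega$. This mean is at most $0.16$ for $|\omega|\le1/2$. It lies in $[0.42,0.58]$ for $|\cos\omega|\le1/5$.

By Fourier inversion, $\mathcal Ja$ is $\pi_{k'}^{-1/2}$ times the average over $\omega$ of $\hat a(\omega)v_{\pm\omega}$, up to a phase in the integrand. Hoeffding's inequality therefore gives, with $c_1=10^{-4}$,
$$\begin{aligned}\|\mathbf 1_{\mathcal B^c}\mathcal Ja\|&\le e^{-c_1N}\|a\|&&\text{if }\hat a\text{ is supported on }|\omega|\le1/2,\\ \|\mathbf 1_{\mathcal E^c}\mathcal Ja\|&\le e^{-c_1N}\|a\|&&\text{if }\hat a\text{ is supported on }|\cos\omega|\le1/5.\end{aligned}\tag{2}$$

**A target near the equator.** Let $d=\lceil100\ln(8/\delta)\rceil$. By the choice of $\delta_0$ and $c_0$, we may assume that $d$ is large and $d/N$ is small. In particular, $61d\le c_1N$.

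Let $\phi$ be the coefficient sequence of $((1-z^2)/2)^d$. It has $d+1$ nonzero entries, all with indices in $[0,2d]$. Moreover, $\sum_j|\phi_j|=1$ and $|\hat\phi(\omega)|=|\sin\omega|^d$.

For $w$ near $k'$ we have $\pi_{w+1}/\pi_w=1+O((|w-k'|+1)/N)$. Hence
$$\|\mathcal J\phi\|\ge e^{-O(d^2/N)}(d+1)^{-1/2}\ge e^{-d/100}.\tag{3}$$
Where $|\cos\omega|>1/5$, we have $|\hat\phi|\le(24/25)^{d/2}\le e^{-d/50}$. Split $\hat\phi$ into this region and its complement. Applying Parseval's identity to the first part and (2) to the second gives
$$\|\mathbf 1_{\mathcal E^c}\mathcal J\phi\|\le e^{-d/50}+e^{-d}.\tag{4}$$

**Extrapolation.** By Lemma A.1, there is a real sequence $a$, with $\hat a$ supported on $|\omega|\le1/2$, such that $\|a\|\le e^{60d}$ and $\|a\mathbf 1_{j\ge0}-\phi\|\le e^{-d}$. Set $u_0=\mathbf 1_{\mathcal B}\mathcal Ja$. By (2), $\|u_0-\mathcal Ja\|\le e^{-d}$, and so $\|\Pi u_0-\mathcal J\phi\|\le2e^{-d}$. Together with (3) and (4), this gives
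$$\|\Pi u_0\|\ge\tfrac12e^{-d/100},\qquad\|\mathbf 1_{\mathcal E^c}\Pi u_0\|\le4e^{-d/50}.$$
The kernel $u=u_0/\|\Pi u_0\|$ thus satisfies $\|\mathbf 1_{\mathcal E^c}\Pi u\|\le8e^{-d/100}\le\delta$ and $\|u\|\le e^{61d}\le\delta^{-C_0}$. ∎

### 3.3 The distinguishing problem

Fix $\Pi$, $\delta$ and $u$ as in Lemma 3.3, and put $q=\mathbf 1_{\mathcal E}\Pi u$ and $R=\lceil2^{N/6}\rceil$. Draw points $y_1,\dots,y_R\in\{0,1\}^N$ and vectors $\sigma_1,\dots,\sigma_R\in\{\pm M^{-1/2}\}^M$ independently and uniformly. The field
$$h=\sqrt{2^N/R}\,\sum_{j=1}^R\sigma_j\mathbf 1_{\{y_j\}}$$
has the same mean and covariance as white noise. With two further independent white noises $g$ and $g'$, define
$$f=q*h,\qquad g_1=q*g,\qquad g_0=(\Pi u)*g,\qquad\zeta=\Pi_\le g'.$$
The three ensembles are
$$\tfrac1{12}H_{f+\zeta},\qquad\tfrac1{12}H_{g_1+\zeta},\qquad\tfrac1{12}H_{g_0+\zeta}.\tag{5}$$
The term $H_\zeta$ is $k$-local, so it does not affect distances to locality. Its role is to smooth out long queries.

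Every Hamming sphere in $\mathcal E$ has at least $2^{0.97N}$ points. Since $q$ is radial and $\|q\|\le1$, we have $q(y)^2\le2^{-0.97N}$. Thus
$$f(x)=\sum_ja_j(x)\sigma_j,\qquad a_j(x)=\sqrt{2^N/R}\;q(x\oplus y_j),\qquad a_j(x)^2\le\beta^2:=2^{0.03N}/R.\tag{6}$$

**Lemma 3.4.** *Suppose that $D\ge\delta^{-C_0-1}$. With probability at least $0.95$, the fields $f,g_0,g_1,\zeta$ have $\infty$-norm at most $6$, and the following holds.*

1. *If $\Pi=\Pi_\le$, then $H_{g_0}$ is $k$-local, $\mathrm{dist}_E(H_{g_1})\le6\delta$ and $\mathrm{dist}_E(H_f)\ge1/2$.*
2. *If $\Pi=\Pi_>$, then $\mathrm{dist}_{E^*}(H_f)\le20\delta$ and $\mathrm{dist}_{E^*}(H_{g_1})\ge1/8$.*

*Proof.* **Uniform bounds.** With probability $1-o(1)$ as $k\to\infty$, Lemma 3.2 bounds $g_0,g_1,\zeta$ and gives $\|g_0-g_1\|_\infty\le6\delta$.

For fixed $x$, the variables $a_j(x)^2$ are independent, are at most $\beta^2\le2^{-N/8}$, and have total mean $\|q\|^2\le1$. By the Chernoff bound, $\sum_ja_j(x)^2\le2$ for all $x$, except with probability $2^Ne^{-1/(3\beta^2)}$. Conditioned on such points $y_j$, Lemma 3.2 applies to $f$.

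**Frobenius norms.** We have
$$\|f\|_2^2=\frac1R\sum_{j,j'}\langle\sigma_j,\sigma_{j'}\rangle\,(q*q)(y_j\oplus y_{j'}).$$
The diagonal terms sum to $\|q\|^2\in[1-\delta^2,1]$. The remaining sum has mean zero and variance at most $2/M$, because $|q*q|\le1$. Likewise, $\|g_0\|_2^2$ is an average of variables with mean $1$ and variance $2/M$. With probability $1-o(1)$, both $\|f\|_2$ and $\|g_0\|_2$ therefore lie in $[0.9,1.1]$.

**The sparse field.** Let $s=u*h$ and $r=(\Pi u-q)*h$, so that $\Pi s=f+r$. Since $h$ has the covariance of white noise, $\mathbb E\|s\|_2^2\le\delta^{-2C_0}$ and $\mathbb E\|r\|_2^2\le\delta^2$. With probability at least $0.98$, we have $\|s\|_2\le10\delta^{-C_0}$ and $\|r\|_2\le10\delta$.

The support of $s$ has size at most $R|\mathcal B|\le R\,2^{0.722N}\le2^{0.9N}$. Since $N\ge k$, Lemma 2.3 gives $\|s\|_{E^*}\le\|s\|_2/D\le10\delta$. The field $W=\Pi s-s=f+r-s$ therefore satisfies
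$$\Pi W=0,\qquad\|f-W\|_1\le\|f-W\|_{E^*}\le20\delta.\tag{7}$$

**Part 1.** We have $g_0=\Pi_\le g_0$, which gives the first two claims. By (7), $\tau(KH_W)=0$ for every $k$-local $K$. Hence
$$\|H_f-K\|_E\ge\frac{\tau(H_fH_W)}{\|W\|_{E^*}}\ge\frac{\|f\|_2^2-\|f\|_\infty\|f-W\|_1}{\|f\|_2+20\delta}\ge\frac{0.81-120\delta}{1.1+20\delta}\ge\frac12 .$$

**Part 2.** Now (7) says that $H_W$ is $k$-local and $20\delta$-close to $H_f$. On the other hand, $H_{g_0}$ is orthogonal to every $k$-local $K$, so
$$\|H_{g_1}-K\|_{E^*}\ge\|H_{g_0}-K\|_1-6\delta\ge\frac{\|g_0\|_2^2}{\|g_0\|_\infty}-6\delta\ge\frac18 .$$
∎

### 3.4 A central limit theorem for time-evolution queries

Fix a strategy. For a field $v$, let $F(v)$ be its acceptance probability on $H_v/12$, and put $\bar F(v)=\mathbb E_\zeta F(v+\zeta)$. This is a smooth function of $v$. For $1\le\Lambda\le2^{N/10}$, we say that the strategy has *cost at most $\Lambda$* if
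$$2T\le\Lambda\qquad\text{or}\qquad2Q(N+M)\le\Lambda .$$

**Lemma 3.5.** *For a strategy of cost at most $\Lambda$, all fields $v,X$, all real $z$ and all $j\ge1$,*
$$\Big|\frac{d^j}{dz^j}\bar F(v+zX)\Big|\le e\,j!\,(\Lambda\|X\|_\infty)^j .$$

*Proof.* By rescaling, assume that $\|X\|_\infty=1$. We show that $\Phi(z)=\bar F(v+zX)$ extends to an entire function with
$$|\Phi(z)|\le e^{\Lambda|\Im z|}\qquad\text{for }|\Im z|\le1.\tag{8}$$
The lemma then follows from Cauchy's estimate on a disc of radius $1/\Lambda$.

**Bounded time.** For complex $z$, a query of duration $t$ has operator norm at most $e^{|t||\Im z|}$. Dividing each query by this factor and applying (1) gives $\sum_o\|\psi_o(z)\|^2\le e^{2T|\Im z|}$. The extension
$$\Phi(z)=\mathbb E_\zeta\sum_{o\text{ accepting}}\langle\psi_o(\bar z),\psi_o(z)\rangle$$
satisfies (8) by the Cauchy–Schwarz inequality.

**Bounded number of queries.** Pad every branch to exactly $Q$ queries, and insert $\sum_x|x\rangle\langle x|$ at each of them. This writes $F$ as a sum of $2^{2QN}$ terms, each depending on the field at no more than $2Q$ points. Each term has modulus at most $1$, by (1) and Cauchy–Schwarz.

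The covariance of $\zeta$ is $\Pi_\le\otimes\mathbb I/M$. The entries of $\Pi_\le$ differ from those of the identity by at most
$$\Pr[\mathrm{Bin}(N,\tfrac12)>k']\le e^{-0.18N}.$$
On any set of at most $2Q\le2^{N/10}$ distinct points, the covariance $\Sigma$ of $\zeta$ thus satisfies $\Sigma\ge\mathbb I/(2M)$.

Averaging a term over $\zeta$ convolves it with a Gaussian density of covariance $\Sigma$, which is entire. Shifting this density by $zX$, restricted to these points, gives a function of $L^1$ norm
$$\exp\big(\tfrac12(\Im z)^2X^{\mathsf T}\Sigma^{-1}X\big)\le e^{2QM(\Im z)^2}.$$
Hence $\Phi$ is entire, and $|\Phi(z)|\le2^{2QN}e^{2QM}\le e^\Lambda$ for $|\Im z|\le1$. On the real axis $\Phi$ is a probability, so the three-lines theorem gives (8). ∎

**Lemma 3.6.** *For a strategy of cost at most $\Lambda$,*
$$|\mathbb E\bar F(f)-\mathbb E\bar F(g_1)|=O(\Lambda^32^{-N/30}),\qquad|\mathbb E\bar F(g_1)-\mathbb E\bar F(g_0)|=O(\Lambda\delta).$$

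*Proof.* By (6), $f$ is a sum of $R$ independent fields $X_j=a_j(\cdot)\sigma_j$ with $\|X_j\|_\infty\le\beta$. In distribution, $g_1$ is a sum of $R$ independent copies $Y_j$ of $g_1/\sqrt R$. The fields $X_j$ and $Y_j$ are centered and have the same covariance, namely $(q*q)(x\oplus x')\,\mathbb I/(RM)$.

Replace the $X_j$ by the $Y_j$ one at a time. At each step, expand $\bar F$ to second order around the sum of the other terms. The expectations of the terms of order at most two agree. By Lemmas 3.5 and 3.2, the remainders add up to at most
$$e\Lambda^3\sum_j\big(\mathbb E\|X_j\|_\infty^3+\mathbb E\|Y_j\|_\infty^3\big)=O\big(\Lambda^3\,2^{0.045N}R^{-1/2}\big)=O(\Lambda^32^{-N/30}).$$
The second claim follows from Lemma 3.5 with $j=1$, since $\mathbb E\|g_0-g_1\|_\infty=O(\delta)$. ∎

We can now prove the lower bounds.

*Proof of Theorem 3.1.* Suppose first that $D$ is below an absolute constant. Part 2 is then vacuous for small enough $c$. Part 1 holds because distinguishing $0$ from $Z^{\otimes(k+1)}$ takes at least one query and time $\Omega(1)$. We may therefore assume that $D$, and hence $k$, is large.

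Set $\delta=D^{-1/C_1}$ for a sufficiently large absolute constant $C_1\ge C_0+1$, and take $c\le1/(2C_1)$. Since $D\le2^{N/20}$, we have
$$\max\{e^{-c_0N},2^{-N/90}\}\le\delta\le\delta_0,$$
so Lemmas 3.3 and 3.4 apply. If two ensembles satisfy opposite promises with probability at least $0.95$ each, the acceptance probabilities of a correct tester on them differ by more than $1/4$.

For part 1, take $\Pi=\Pi_\le$. By Lemma 3.4, with probability at least $0.95$ the Hamiltonians in (5) have norm at most $1$, the third is $k$-local, and the first is $\frac1{24}$-far from $k$-local. By Lemma 3.6, a tester of cost at most $\Lambda$ has advantage $O(\Lambda^3\delta^3+\Lambda\delta)$. This is below $1/4$ when $\Lambda$ is a small constant times $1/\delta$. Hence $T=\Omega(1/\delta)$ and $Q=\Omega(1/(k\delta))$.

For part 2, use the first two ensembles in (5), with $\Pi=\Pi_\le$ for $E$ and $\Pi=\Pi_>$ for $E^*$. By Lemma 3.4, one ensemble has distance at most $2\delta\le2\varepsilon_1^2\le\varepsilon_1$. The other has distance at least $1/96\ge\varepsilon_2$. The advantage is $O(\Lambda^32^{-N/30})$, so $T=\Omega(2^{k/90})$ and $Q=\Omega(2^{k/90}/k)$. ∎

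**Corollary 3.7** (Bounded comparison Hamiltonians). *Let $n\ge2k$ with $k$ large, and let $H$ be traceless with $\|H\|_\infty\le1$. Deciding whether $H$ is $k$-local, or satisfies $\|H-K\|_2\ge1/100$ for all $k$-local $K$ with $\|K\|_\infty\le2^{k/50}$, requires $2^{\Omega(k)}$ queries and total evolution time.*

*Proof.* The norm $\|A\|_E=\max\{\|A\|_2,\,2^{-k/40}\|A\|_\infty\}$ is admissible, and $D_E(\lfloor k/10\rfloor)\ge2^{k/40-1}$. For $K$ as in the statement, $2^{-k/40}\|H-K\|_\infty<1/100$. Thus $\mathrm{dist}_E(H)\ge1/100$ implies the second alternative, and Theorem 3.1 applies. ∎

## 4 Upper bounds for Hamiltonian locality testing

The upper bounds follow from a comparison of distances that does not depend on $n$.

**Theorem 4.1.** *Every Hamiltonian with $\|H\|_\infty\le1$ satisfies*
$$\begin{aligned}\mathrm{dist}_p(H)^p&\le2^{10k(p-2)}\,\mathrm{dist}_2(H)^2&&\text{for }2\le p<\infty,\\ \mathrm{dist}_2(H)&\le2^{4k(2-p)}\,\mathrm{dist}_p(H)^{1/3}&&\text{for }1\le p\le2.\end{aligned}$$

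*Proof.* For the first inequality, let $K=H_{\le k}$, $\Delta=H-K$ and $\eta=\|\Delta\|_2$. We may assume that $\eta>0$. Let $j$ be the largest positive integer with $2\eta\,3^{kj}\le1$, or $j=0$ if there is none. Then
$$\eta^{-2}<4\cdot9^{k(j+1)}.\tag{9}$$

**Case $2j\ge\max\{p,4\}$.** Let $\Gamma$ project onto the eigenvectors of $K$ with eigenvalue outside $[-2,2]$. Each such unit eigenvector $v$ has $\|\Delta v\|\ge1$, so $\tau(\Gamma)\le\eta^2$. Since $K^j$ is $kj$-local, Cauchy–Schwarz and Fact 2.1 give
$$\tau(K^{2j})\le4^j+\tau(\Gamma K^{2j})\le4^j+\eta\|K^j\|_4^2\le4^j+\tfrac12\tau(K^{2j}).$$
Therefore $\|K\|_{2j}\le3$ and $\|\Delta\|_{2j}\le4$. Hölder's inequality, (9) and $j\ge2$ yield
$$\|\Delta\|_p^p\le\eta^2\big(16^j\eta^{-2}\big)^{\frac{p-2}{2j-2}}\le\eta^2(32\cdot27^k)^{p-2}\le2^{10k(p-2)}\eta^2 .$$

**Case $p\ge4$ and $2j<p$.** Comparison with the zero Hamiltonian gives $\mathrm{dist}_p(H)\le1$. By (9), $\eta^{-2}\le4\cdot3^{k(p+2)}\le(2\cdot27^k)^{p-2}$, which suffices.

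**Case $p<4$ and $j\le1$.** Fact 2.1 gives $\|\Delta\|_4\le2\cdot3^{k/2}$. By (9), $\|\Delta\|_4^4\,\eta^{-2}\le64\cdot729^k\le2^{20k}$. Hölder's inequality gives $\|\Delta\|_p^p\le\eta^2(2^{20k})^{(p-2)/2}$.

For the second inequality, let $K$ attain $\mathrm{dist}_p(H)\le1$, and again put $\Delta=H-K$. Then $\|K\|_1\le2$. Combining $\|K\|_2\le\|K\|_1^{1/3}\|K\|_4^{2/3}$ with Fact 2.1 gives $\|K\|_4\le2\cdot3^{3k/2}$, and so $\|\Delta\|_4\le2^{4k}$. Hence
$$\mathrm{dist}_2(H)^2\le\|\Delta\|_2^2\le\|\Delta\|_p^{\frac{2p}{4-p}}\,\|\Delta\|_4^{\frac{4(2-p)}{4-p}}\le\mathrm{dist}_p(H)^{2/3}\,2^{8k(2-p)}.$$
∎

**Corollary 4.2.** *For all $n$ and $k$, the following holds.*

1. *For $2\le p<\infty$, the problem $\mathcal T_p(\varepsilon)$ can be solved with $O(2^{15k(p-2)}\varepsilon^{-3p/2})$ forward queries and total time $O(2^{10k(p-2)}\varepsilon^{-p})$. With inverse and controlled queries, time $O(2^{5k(p-2)}\varepsilon^{-p/2})$ suffices.*
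2. *For $1\le p\le2$ and $\varepsilon_1\le2^{-12k(2-p)}(\varepsilon_2/2)^3$, the problem $\mathcal T_p(\varepsilon_1,\varepsilon_2)$ can be solved in forward time $O(\varepsilon_2^{-2})$.*

*Proof.* Combine Theorem 4.1 with Fact 2.2. For part 1, take $\eta=2^{-5k(p-2)}\varepsilon^{p/2}$. For part 2, take $\eta=\varepsilon_2$ and use $\mathrm{dist}_2\ge\mathrm{dist}_p$. ∎

**Remark 4.3** (Dependence on the accuracy). For fixed $k$ and $p$ and large $n$, both time bounds in part 1 are optimal. By [ACC+26], distinguishing $H=0$ from a traceless $H$ with $\|H\|_\infty\le1$ and $\|H\|_p\ge\varepsilon$ takes forward time $\Omega(\varepsilon^{-p})$, and time $\Omega(\varepsilon^{-p/2})$ with reversal.

To reduce this to locality testing, let $\Gamma=|0\rangle\langle0|^{\otimes(k+1)}$. Pairing with operators $B\otimes Z^{\otimes(k+1)}$ shows that $\mathrm{dist}_p(H\otimes\Gamma)\ge2^{-k-1}\|H\|_p$. Moreover, $H\otimes\Gamma$ is the average over Pauli strings $P$ of the conjugates of $H\otimes\mathbb I$ by $\mathbb I\otimes\Gamma+P\otimes(\mathbb I-\Gamma)$. The Trotter formula thus simulates it to any precision with no overhead in evolution time.

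**Corollary 4.4** (Formal version of Theorem 1.4). *Let $E$ be admissible, and consider testers that work for all $n$ and $k$.*

1. *The problem $\mathcal T_E(\varepsilon)$ can be solved in total time $\mathrm{poly}(n,1/\varepsilon)$ if and only if $D_E(n)\le\mathrm{poly}(n)$. The same holds for the number of queries.*
2. *It can be solved in total time depending only on $\varepsilon$ if and only if $D_E$ is bounded.*
3. *There are constants $0<\varepsilon_1<\varepsilon_2\le1/100$ for which $\mathcal T_E(\varepsilon_1,\varepsilon_2)$ can be solved in total time $2^{o(n)}$ if and only if $D_E$ is bounded. In that case constant time suffices. The same holds for $\mathcal T_{E^*}$.*

*Proof.* Necessity follows in each case from Theorem 3.1 with $n=2k$. For sufficiency in parts 1 and 2, use Lemma 2.3 and Fact 2.2 with $\eta=\varepsilon/D_E(n)$. For part 3, let $D_\infty=\sup_nD_E(n)<\infty$. Then
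$$\mathrm{dist}_2/D_\infty\le\mathrm{dist}_{E^*}\le\mathrm{dist}_2\le\mathrm{dist}_E\le D_\infty\,\mathrm{dist}_2,$$
so Fact 2.2 solves both tolerant problems for $\varepsilon_1=\varepsilon_2/(2D_\infty)$. ∎

## A Deferred proofs

**Lemma A.1** (Band-limited extrapolation). *Let $d\ge1$, and let $\phi$ be a real sequence supported on $\{0,\dots,2d\}$ with $\sum_j|\phi_j|\le1$. There is a real $a\in\ell^2(\mathbb Z)$, with $\hat a$ supported on $\mathcal A=[-1/2,1/2]$, such that*
$$\|a\|\le e^{60d},\qquad\|a\mathbf 1_{j\ge0}-\phi\|\le e^{-d}.$$

*Proof.* All integrals are over the unit circle, with measure $d\omega/2\pi$. Let $t=e^{60d}$ and $V=1+t^2\mathbf 1_{\mathcal A}$. For a polynomial $G(z)=\sum_{j\ge0}G_jz^j$, put $\|G\|_V^2=\int V|G|^2$.

For $|z|=1/2$, the Poisson kernel $P_z$ lies between $1/3$ and $3$. In particular, $\int_{\mathcal A}P_z\ge1/(6\pi)>1/20$. Subharmonicity of $\ln|G|$ and Jensen's inequality give
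$$\ln|G(z)|^2\le\int P_z\ln(V|G|^2)-\int P_z\ln V\le\ln\big(3\|G\|_V^2\big)-\tfrac1{20}\ln t^2 .$$
Thus $|G(z)|\le\sqrt3\,e^{-3d}\|G\|_V$ on this circle. Cauchy's estimate for the coefficients yields
$$\Big|\sum_j\phi_jG_j\Big|\le\sqrt3\,4^de^{-3d}\|G\|_V\le e^{-d}\|G\|_V .$$

The map $G\mapsto(tG|_{\mathcal A},(G_j)_{j\ge0})$ is an isometry from $\|\cdot\|_V$ into $L^2(\mathcal A)\oplus\ell^2(\mathbb Z_{\ge0})$. By the Riesz representation theorem, the functional $G\mapsto\sum_j\phi_jG_j$ is the inner product with a pair $(A,B)$ of norm at most $e^{-d}$.

Extend $A$ by zero to the circle, and let $(A_j)_{j\in\mathbb Z}$ be its Fourier coefficients. Evaluating at $G=z^j$ and taking real parts gives
$$\phi_j=t\,\Re A_j+\Re B_j\qquad(j\ge0).$$
Set $a_j=t\,\Re A_j$ for all $j\in\mathbb Z$. Since $\mathcal A$ is symmetric, $\hat a$ is supported on $\mathcal A$. Finally, $\|a\|\le t$ and $\|a\mathbf 1_{j\ge0}-\phi\|\le\|B\|\le e^{-d}$. ∎
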